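# Variational inequality and fixed point constraints when each cut may lose a fraction of the solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cutting methods for equilibrium and fixed point constraints rely on pseudomonotonicity and demicontractivity, which ensure that no cut removes a solution. We allow each cut to remove a fraction $\beta\le1/8$ of the solutions, measured by an unknown probability measure. For a Lipschitz variational inequality and an $L$-Lipschitz mapping on a compact convex subset of $\mathbb R^n$ of diameter at most one, the number of evaluations needed to reach residual $\varepsilon$ is governed by $\theta=\beta\min\{n,1/\varepsilon\}$. If $\theta$ is below a constant, $O(\varepsilon^{-2})$ evaluations suffice. In general, $(L/\varepsilon)^{O((1+\theta)^2\log(1/\varepsilon))}$ suffice. For large $\theta$ and $L$ a suitable power of $1/\varepsilon$, at least $\exp(\Omega(\theta^{1/7}))/\log(1/\beta)-1$ are necessary, even if the solution set is a simplex and each cut removes at most one vertex. For every fixed $\tau\in(0,1)$, the problem is PPAD-hard with $\beta\le n^{\tau-1}$, $\varepsilon=1/(200n)$ and $L$ polynomial in $n$.

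## 1. Introduction

Let $C$ be a nonempty compact convex subset of the Euclidean space $\mathbb R^n$. Given a bifunction $f:C\times C\to\mathbb R$, a mapping $T:C\to C$ and a strongly monotone operator $G$, Dinh (2015) studied the problem

$$\text{find }x^*\in S\text{ such that }\langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S,\tag{1}$$

where $S=S_f\cap\operatorname{Fix}(T)$ and $S_f=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. His structural assumptions are that $f$ is pseudomonotone with respect to $S_f$ and that $T$ is $\mu$-demicontractive. They give, for every $y\in C$ and every $a\in S$,

$$f(y,a)\le0,\qquad\|T(y)-a\|^2\le\|y-a\|^2+\mu\|y-T(y)\|^2.\tag{2}$$

Thus each trial point supplies a cut that retains the unknown set $S$.

The first condition goes back to Solodov and Svaiter (1999). Later work requires it for only one solution, called a Minty solution (Ye & He, 2015; Dinh & Kim, 2016). Anagnostides, Farina, Sandholm, and Zhang (2025) solved Lipschitz variational inequalities with a Minty solution in polynomial time, and Soleymani, Farina, and Jaillet (2026) treated set-valued inclusions. The weak Minty condition of Diakonikolas, Daskalakis, and Jordan (2021) permits a controlled error. All these conditions involve one point that works for every $y$. With no structure, exponentially many evaluations are needed (Hirsch, Papadimitriou, & Vavasis, 1989; Rubinstein, 2016).

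In this paper we ask how far Dinh's assumption can be weakened in another direction. We require (2), at each $y$, for all but a fraction $\beta$ of the solutions. The exceptions may change with $y$, so no Minty solution need exist. We know of no published complexity bounds under this assumption.

For Lipschitz data with $f(x,y)=\langle F(x),y-x\rangle$, normalized as in Section 2, and $\beta\le1/8$, the cost of satisfying the constraints of (1) up to residual $\varepsilon$ depends on

$$\theta=\beta\min\{n,1/\varepsilon\}.$$

Theorem 3.2 gives the upper bounds stated in the abstract, and Theorems 5.1 and 5.2 give the lower bounds. In particular, when the Lipschitz constant of $T$ is a sufficiently large fixed power of $1/\varepsilon$, the number of evaluations is quasi-polynomial in $1/\varepsilon$ exactly when $\theta$ is polylogarithmic in $1/\varepsilon$. The upper bounds count evaluations and concern the constraints only. The lower bound on evaluations also applies to problem (1), at a polynomially smaller tolerance.

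The algorithm cuts off a whole affine subspace at each step. It uses a geometric result of independent interest, which gives the centerflat conjecture of Bukh, Matoušek, and Nivasch (2010), for points in general position, up to a factor $O(\log n)$.

Section 2 contains the assumptions and auxiliary results. Section 3 presents the algorithm. Section 4 embeds Brouwer's fixed point problem into problems whose cuts lose at most one of $k$ designated solutions, and Section 5 derives the lower bounds.

## 2. Preliminaries

We write $P_C$ for the projection onto $C$, and call an affine subspace a *flat*. Fix $\mu\in[0,1)$ and let $f(x,y)=\langle F(x),y-x\rangle$. Let $K(y)$ be the set of all $a\in C$ satisfying (2). Both inequalities are affine in $a$, so $K(y)$ is compact and convex. Our assumptions are:

- **(A1)** $C$ has diameter at most $1$.
- **(A2)** $F:C\to\mathbb R^n$ is $\frac12$-Lipschitz, and $T$ is $L$-Lipschitz with $L\ge1$.
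- **(A3)** There is a Borel probability measure $\nu$ on $S$ with $\nu(K(y))\ge1-\beta$ for every $y\in C$, where $0<\beta\le1/2$.

Any Lipschitz $F$ can be rescaled to satisfy (A2). An algorithm knows $C,\mu,L,\beta$ and may evaluate $F$ and $T$ at points of $C$. It does not know $\nu$.

**Definition 2.1** For $0<\varepsilon\le1/2$, a point $y\in C$ is an *$\varepsilon$-solution* if

$$e(y):=\|y-P_C(y-F(y))\|+\|y-T(y)\|\le\varepsilon.$$

We use three known results.

**Lemma 2.1** (Gordon, 1988) *Let $\Gamma$ be a nonempty subset of the unit sphere of $\mathbb R^N$. If the vector $Z\in\mathbb R^N$ and the $p\times N$ matrix $J$ have independent standard Gaussian entries, then*

$$\mathbb E\inf_{g\in\Gamma}\|Jg\|\ge\frac p{\sqrt{p+1}}-\mathbb E\sup_{g\in\Gamma}\langle Z,g\rangle.$$

**Lemma 2.2** (Forster, 2002) *Let $X$ be uniform on a finite set of at least $N$ vectors of $\mathbb R^N$, any $N$ of which are linearly independent. There is an invertible matrix $B$ such that $U=BX/\|BX\|$ satisfies $\mathbb E\,UU^\top=I/N$.*

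For $\Theta:[-1,1]^m\to[-1,1]^m$, call $\xi$ an *$\alpha$-fixed point* if $\|\xi-\Theta(\xi)\|_1\le\alpha m$.

**Lemma 2.3** (Rubinstein, 2016) *There are rational constants $\alpha\in(0,1]$ and $\Lambda\ge1$ such that finding a $2\alpha$-fixed point of a $\Lambda$-Lipschitz map $\Theta$ is PPAD-hard. In the oracle model, finding one with probability $2/3$ requires $2^{\Omega(m)}$ evaluations.*

See Theorem 3.2 of that paper, and also Ganor, Karthik, and Pálvölgyi (2019, Section 1.4) for the oracle version. The original statement uses the normalized Euclidean norm. Ours follows by rescaling the cube, since $\|w\|^2\le2\|w\|_1$ on $[-2,2]^m$. In statements about PPAD, maps are given by procedures computing their values at rational points to precision $2^{-j}$, in time polynomial in $j$ and the input length.

We next combine the two constraints into one cut, using the direction of Solodov and Tseng (1996). Put $\zeta=(1-\mu)/4$ and $\rho=\zeta\varepsilon/48$. For $x\in\mathbb R^n$, define

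$$y(x)=P_C\bigl(x-F(P_Cx)\bigr),$$

$$\Phi(x)=x-y(x)-F(P_Cx)+F(y(x))+\zeta\bigl(y(x)-T(y(x))\bigr).$$

The map $y(\cdot)$ is $\frac32$-Lipschitz, and hence $\Phi$ is $5L$-Lipschitz.

**Lemma 2.4** *Assume (A1)–(A3), and let $x$ be within distance $2$ of $C$. Then $\|\Phi(x)\|\le5$. If $e(y(x))>\varepsilon$, then $\|\Phi(x)\|\ge\rho^2$, and $g(x)=\Phi(x)/\|\Phi(x)\|$ satisfies*

$$\langle g(x),x-a\rangle\ge3\rho\quad\forall a\in K(y(x)).\tag{3}$$

*Proof* Write $y=y(x)$, $r=x-y$, $s=y-T(y)$ and $D=(\|r\|^2+\zeta^2\|s\|^2)^{1/2}$. Since $\|F(P_Cx)-F(y)\|\le\|r\|/2$, $\|r\|\le3$ and $\|s\|\le1$,

$$\|\Phi(x)\|\le\tfrac32\|r\|+\zeta\|s\|\le\min\{2D,5\}.$$

Let $a\in K(y)$. The projection inequality gives $\langle r-F(P_Cx),y-a\rangle\ge0$. By (2), $\langle F(y),y-a\rangle\ge0$ and $\langle s,y-a\rangle\ge2\zeta\|s\|^2$. Thus $\langle\Phi(x),y-a\rangle\ge2\zeta^2\|s\|^2$. Also,

$$\langle\Phi(x),r\rangle\ge\tfrac12\|r\|^2-\zeta\|s\|\|r\|\ge\tfrac14\|r\|^2-\zeta^2\|s\|^2.$$

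Adding these inequalities gives $\langle\Phi(x),x-a\rangle\ge D^2/4$.

Nonexpansiveness of $P_C$ gives $e(y)\le\frac32\|r\|+\|s\|\le2D/\zeta$. So $e(y)>\varepsilon$ implies $D>24\rho$. As $K(y)\ne\emptyset$ and $\|x-a\|\le3$, we obtain $\|\Phi(x)\|\ge D^2/12\ge\rho^2$ and $\langle g(x),x-a\rangle\ge D/8\ge3\rho$. ∎

The following use of Gordon's inequality is modeled on its use in sparse recovery (Rudelson & Vershynin, 2008).

**Lemma 2.5** *Let $U$ be a finitely supported random vector in the unit ball of $\mathbb R^N$. Let $\Sigma=\mathbb E\,UU^\top$, $t>0$ and $0<\kappa<1$. There is a subspace of dimension at most $4t^2\ln(1/\kappa)+4$ that is orthogonal to no unit vector $g$ satisfying*

$$\|\Sigma g\|\ge\kappa,\qquad\mathbb E|\langle g,U\rangle|\le t\|\Sigma g\|.\tag{4}$$

*Proof* Let $\Gamma$ consist of the vectors $\Sigma g/\|\Sigma g\|$ for such $g$. We may assume $\Gamma\ne\emptyset$. Put $\lambda=\sqrt{2\ln(1/\kappa)}$. For every $Z\in\mathbb R^N$ and every unit vector $g$,

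$$\langle Z,\Sigma g\rangle=\mathbb E_U\langle Z,U\rangle\langle g,U\rangle\le\lambda\,\mathbb E_U|\langle g,U\rangle|+\mathbb E_U(|\langle Z,U\rangle|-\lambda)_+.$$

The last term does not depend on $g$. For standard Gaussian $Z$, its expectation is at most $e^{-\lambda^2/2}=\kappa$. Hence $\mathbb E\sup_{w\in\Gamma}\langle Z,w\rangle\le t\lambda+1$.

Take $p=\lceil(t\lambda+1)^2\rceil+1\le4t^2\ln(1/\kappa)+4$. Then $p/\sqrt{p+1}>\sqrt{p-1}\ge t\lambda+1$. By Lemma 2.1, some $p\times N$ matrix $J$ vanishes nowhere on $\Gamma$. The row space of $J\Sigma$ has the required property. ∎

**Lemma 2.6** *Consider finitely many points of $C$ with positive rational weights summing to one, where $C$ satisfies (A1). Let $0<b\le1/2$ and $0<\rho<1$. There is a flat $A$ with*

$$\dim A\le4+\min\bigl\{16b(n+1)\ln(n+1),\ 64(b/\rho)^2\ln(2/\rho^2)\bigr\}$$

*that passes within distance $\rho$ of $\operatorname{conv}Y$ for every subfamily $Y$ of weight at least $1-b$.*

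*Proof* We construct a flat for each of the two bounds.

*First bound.* Split the points into at least $N=n+1$ copies of equal weight. Move each copy by at most $\rho$ so that any $N$ copies are affinely independent. It suffices to find a flat meeting the convex hull of every set $Y$ that contains a fraction at least $1-b$ of the copies.

Write $\hat x=(x,1)$. Lemma 2.2, applied to the lifted copies, gives $B$ and a unit random vector $U$ with $\Sigma=I/N$. Let $W$ be the span of $\mathbb EU$ and the subspace of Lemma 2.5 for $t=2\sqrt{bN}$ and $\kappa=1/N$. Set

$$A=\{x:B\hat x\in W\}.$$

The last coordinate of $B^{-1}\mathbb EU$ is positive. Therefore $A$ is nonempty, $\dim A=\dim W-1$, and the vectors $B\hat x$ with $x\in A$ span $W$.

Suppose that $A$ misses $\operatorname{conv}Y$. Then some affine function vanishes on $A$ and is negative on $Y$. After scaling, it is $x\mapsto\langle g,B\hat x\rangle$ with $\|g\|=1$ and $g\perp W$. The variable $\ell=\langle g,U\rangle$ has mean zero and second moment $1/N$, and it is positive with probability at most $b$. By the Cauchy–Schwarz inequality,

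$$\mathbb E|\ell|=2\mathbb E\ell_+\le2\sqrt{b/N}=t\|\Sigma g\|.$$

Thus $g$ satisfies (4), a contradiction.

*Second bound.* Let $X$ be distributed according to the original weights, and let $U=X-\mathbb EX$. Take $A=\mathbb EX+W$, where $W$ is given by Lemma 2.5 for $t=4b/\rho$ and $\kappa=\rho^2/2$.

If $\operatorname{dist}(A,\operatorname{conv}Y)>\rho$, there is a unit vector $g\perp W$ with $\ell=\langle g,U\rangle<-\rho$ on $Y$. Put $M=\mathbb E\ell_+=\mathbb E\ell_-$. Then $M\ge\rho/2$ and $M^2\le b\,\mathbb E\ell^2\le b\|\Sigma g\|$. It follows that $\|\Sigma g\|\ge\kappa$ and

$$\mathbb E|\ell|=2M\le(2b/M)\|\Sigma g\|\le t\|\Sigma g\|.$$

Again $g$ satisfies (4), a contradiction. ∎

**Remark 2.1** For points in general position, the first construction gives a flat of dimension $O(1+bn\log(n+1))$ such that every closed halfspace containing it contains more than a fraction $b$ of the points. Bukh et al. (2010) conjectured that a $p$-dimensional flat can achieve the fraction $(p+1)/(n+p+1)$, up to a bounded number of points. Rado's centerpoint theorem gives $1/(n-p+1)$, and Magazinov and Pór (2018) improved this by a lower-order term. Our construction, with Rado's theorem for small $p$, reaches the conjectured fraction up to a factor $O(\log n)$.

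## 3. A flat-cutting algorithm

Let $\beta\le1/8$. The algorithm keeps a finite family of weighted points of $C$, called particles. Its update adapts the weighted majority method (Littlestone & Warmuth, 1994) and the device of branching on possible mistakes (Ben-David, Pál, & Shalev-Shwartz, 2009).

**Algorithm 1.**

**Initialization.** Choose $x^0\in C$ and place one particle of weight $1$ there.

**Iteration $j$** ($j=1,2,\dots$).

**Step 1.** Apply Lemma 2.6 to the particles, with normalized weights and $b=4\beta$, to obtain a flat $A$. Put $A_0=\{z\in A:\|z-x^0\|\le2\}$.

**Step 2.** Evaluate $\Phi$ on a maximal $\rho^3/(25L)$-separated subset of $A_0$. Choose a point $x^j$ of this subset with

$$\langle\Phi(x^j),z-x^j\rangle\ge-\rho^3\quad\forall z\in A_0.\tag{5}$$

**Step 3.** Put $y^j=y(x^j)$. If $e(y^j)\le\varepsilon$, return $y^j$. Otherwise put $g^j=g(x^j)$.

**Step 4.** Call a particle $u$ *hit* if $\langle g^j,u-x^j\rangle\ge-2\rho$. Replace each hit particle of weight $w$ by two particles of weight $w/4$, one at $u$ and one at $P_C(u-\rho g^j)$.

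**Lemma 3.1** *Under (A1)–(A3), Algorithm 1 is well defined and executes Step 4 at most $3/(\beta\rho^2)$ times.*

*Proof* The set $A_0$ is nonempty, compact and convex. By Brouwer's theorem, the variational inequality for $\Phi$ on $A_0$ has a solution. Moving that solution within $A_0$ by a distance $s$ changes the left side of (5) by at most $(4\cdot5L+5)s\le25Ls$. Hence Step 2 succeeds.

Suppose that Step 4 is executed. By (5) and Lemma 2.4, $\langle g^j,z-x^j\rangle\ge-\rho$ on $A_0$. Assume that the particles not hit carry a fraction at least $1-4\beta$ of the weight. Then some $z\in A$ is within $\rho$ of their convex hull. This $z$ lies in $A_0$ and satisfies $\langle g^j,z-x^j\rangle<-\rho$, which is impossible. So the hit particles carry more than a fraction $4\beta$. After $J$ executions, the total weight is at most $(1-2\beta)^J\le e^{-2\beta J}$.

By averaging over $\nu$, some $a\in S$ lies outside $K(y^j)$ for at most $\beta J$ indices $j\le J$. Follow one line of descendants of the initial particle. Whenever the current particle $u$ is hit, follow the moved child if $a\in K(y^j)$, and the unmoved child otherwise. In the first case (3) gives $\langle g^j,u-a\rangle\ge\rho$, so

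$$\|P_C(u-\rho g^j)-a\|^2\le\|u-a\|^2-\rho^2.\tag{6}$$

There are therefore at most $\rho^{-2}$ moves, and the last particle has weight at least $4^{-\beta J-\rho^{-2}}$. Comparison with the total weight gives $(2-\ln4)\beta J\le\rho^{-2}\ln4$, which proves the bound. ∎

**Theorem 3.2** *Assume (A1)–(A3) with $\beta\le1/8$. The implied constants below depend only on $\mu$.*

1. *If $\beta<1/(n+1)$ or $\beta\le\rho$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2})$ evaluations. This includes the case $\theta\le(1-\mu)/192$.*
2. *In all cases, an $\varepsilon$-solution can be found deterministically with $(L/\varepsilon)^{O(p)}$ evaluations, where*

$$p=\bigl(1+\min\{\beta n,\beta^2/\varepsilon^2\}\bigr)\ln(1/\varepsilon)\le(1+\theta)^2\ln(1/\varepsilon).$$

*Proof* (1) We find $\bar a\in C$ such that $\langle g(x),x-\bar a\rangle\ge\rho$ whenever $x\in C$ and $e(y(x))>\varepsilon$.

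If $\beta<1/(n+1)$, any $n+1$ of the sets $K(y)$ intersect. By Helly's theorem they all have a common point $\bar a$, and (3) applies. If $\beta\le\rho$, let $\bar a$ be the barycenter of $\nu$. Then (3) and (A1) give

$$\langle g(x),x-\bar a\rangle\ge3\rho(1-\beta)-\beta\ge\rho.$$

As in (6), the iteration $x\leftarrow P_C(x-\rho g(x))$, started in $C$, reaches $e(y(x))\le\varepsilon$ after at most $\rho^{-2}$ updates.

(2) By part (1), we may assume $\beta>\rho$. Algorithm 1 then has at most $3\rho^{-3}+1$ iterations. Lemma 2.6 gives $\dim A=O(p)$, because $\beta n\le\beta^2/\varepsilon^2$ implies $n\le\varepsilon^{-2}$. By comparing volumes, the set in Step 2 has at most $(101L/\rho^3)^{\dim A}$ points. Each costs two evaluations of $F$ and one of $T$. ∎

## 4. An operator whose cuts lose at most one vertex

Fix $\alpha,\Lambda$ as in Lemma 2.3, a $\Lambda$-Lipschitz map $\Theta:[-1,1]^m\to[-1,1]^m$, and an integer $k\ge2$. We encode an approximate fixed point of $\Theta$ in $k$ vertices. We then build $m$ linear functionals, of which at most one is positive at the encoded point, and assign each functional to at most one vertex. The assignment is arranged to give a nonzero cut unless it reveals an approximate fixed point.

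Hiding unavoidable solutions behind a hard problem is also a device of Fearnley, Goldberg, Hollender, and Savani (2023) and Bernasconi and Castiglioni (2026). Our encoding combines the polynomial codes of Kautz and Singleton (1964) with dyadic quantile search (see Cormode & Muthukrishnan, 2005).

Let $h=m\lceil\log_2(2(1+\Lambda)/\alpha)\rceil$. Divide $[-1,1]^m$ into $2^h$ congruent cubes, and label their centers by $v\in\{0,\dots,2^h-1\}$. A center nearest to a fixed point of $\Theta$ is an $\alpha/2$-fixed point. Hence a fixed test, using one exact or sufficiently accurate evaluation of $\Theta$, defines a nonempty set of *accepted* labels whose centers are all $\alpha$-fixed points.

Put $\eta=1/(6m+1)$, choose a prime $q\in[h^2/\eta,2h^2/\eta]$, and let

$$d=hq^2=O(m^7).$$

Index the coordinates of $\mathbb R^d$ by $\{1,\dots,h\}\times\mathbb F_q^2$. For a binary word $w$ of length $l\in\{1,\dots,h\}$, let $e_w$ be the indicator vector of

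$$\Bigl\{\Bigl(l,x,\sum_{i=1}^lw_ix^{i-1}\Bigr):x\in\mathbb F_q\Bigr\}.$$

Then $\|e_w\|^2=q$. For distinct words, $0\le\langle e_w,e_{w'}\rangle\le h$, and the product is zero if their lengths differ. Regard a label as a word of length $h$, and define

$$z_v=\frac1{hq}\sum_{w\text{ a nonempty prefix of }v}e_w.$$

We have $\langle\mathbf 1,z_v\rangle=1$ and $\|z_v\|=(hq)^{-1/2}\le1/4$.

For $0<j<2^h$, the binary expansion of $j$ partitions $\{0,\dots,j-1\}$ into prefix classes, with at most one prefix of each length. Let $t_j=h\sum_we_w$, summed over these prefixes. Put $t_0=0$ and $t_{2^h}=\mathbf 1$. All entries of $t_j$ lie in $[0,h]$, and $h^2/q\le\eta$ gives

$$1_{\{v<j\}}\le\langle t_j,z_v\rangle\le1_{\{v<j\}}+\eta.\tag{7}$$

**Algorithm 2** (search at level $\lambda\in(0,1)$, for $z\in\mathbb R^d$ with $\langle\mathbf 1,z\rangle=1$).

**Initialization.** Put $(l,r)=(0,2^h)$.

**Step 1.** If $r=l+1$, return $\omega(\lambda)=l+\frac12$. We then say that the search ends at the label $l$.

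**Step 2.** Put $j=(l+r)/2$. With probability $(1-|\langle t_j,z\rangle-\lambda|/\eta)_+$, return $\omega(\lambda)=j$.

**Step 3.** If $\langle t_j,z\rangle>\lambda$, go left by setting $r=j$. Otherwise go right by setting $l=j$. Return to Step 1.

Only the stopping time is random. There are at most $h+1$ possible outcomes, and at most one is a label. Define the deterministic quantities

$$\varphi_i(z)=\mathbb E\,t_{\lceil\omega((6i-1)\eta)\rceil}-\mathbb E\,t_{\lfloor\omega((6i-5)\eta)\rfloor}-\eta\mathbf 1\qquad(1\le i\le m),$$

$$\chi(z)=1-\max_{1\le i\le m}\mathbb P\{\text{the search at level }6i\eta\text{ ends at an accepted label}\}.$$

**Lemma 4.1** *Let $v$ be accepted and $\langle\mathbf 1,z\rangle=1$. Then:*

1. *$\langle\varphi_i(z),z\rangle\ge\eta$ and $\|\varphi_i(z)\|_\infty\le2h$ for every $i$;*
2. *if $\chi(z)>0$, at most one $i$ satisfies $\langle\varphi_i(z),z_v\rangle>0$;*
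3. *$\chi(z_v)=0$;*
4. *$\chi$ and the $\varphi_i$ have Lipschitz constants polynomial in $m$.*

*Proof* (1) The search maintains $\langle t_l,z\rangle<\lambda<\langle t_r,z\rangle$. Hence every outcome satisfies $\langle t_{\lfloor\omega\rfloor},z\rangle\le\lambda+\eta$ and $\langle t_{\lceil\omega\rceil},z\rangle\ge\lambda-\eta$. This gives the first bound. The second follows from the range of the entries of $t_j$.

(2) Let $\omega,\omega'$ be possible outcomes at levels $\lambda$ and $\lambda'\ge\lambda+2\eta$. We claim that $\omega<\omega'$ unless both runs end at the same label. If they do not, their last common interval has an integer midpoint $j$. If $\langle t_j,z\rangle\ge\lambda+\eta$, the first run goes left and the second does not, so $\omega<j\le\omega'$. Otherwise the second goes right and the first does not, so $\omega\le j<\omega'$. This proves the claim.

Suppose that $\langle\varphi_i(z),z_v\rangle$ and $\langle\varphi_{i'}(z),z_v\rangle$ are positive, with $i<i'$. By (7), some possible outcome at level $(6i-1)\eta$ is at least $v+\frac12$, and some possible outcome at level $(6i'-5)\eta$ is at most $v+\frac12$. By the claim, both runs end at $v$. Every value $\langle t_j,z\rangle$ tested on their common path is therefore below $(6i-1)\eta$ or above $(6i+1)\eta$. So the search at level $6i\eta$ ends at $v$ with probability one, and $\chi(z)=0$.

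(3) By (7), the search at level $6\eta$ for $z=z_v$ ends at $v$ with probability one.

(4) At a common interval, the laws of the decision (left, right or stop) for $z$ and $z'$ differ in total variation by at most $h\|z-z'\|_1/\eta$. Coupling the runs bounds the total variation between their outcomes by $h^2\|z-z'\|_1/\eta$. The assertion follows. ∎

We now construct the assignment. Put $\sigma=\alpha/8$ and $R=\lceil\sigma^{-1}\ln(2k)\rceil$. For $u\in\mathbb R$, let $w(u)=2/\max\{2,|u|\}$, and let $[u]$ be the projection of $u$ onto $[-1,1]$.

**Algorithm 3** (assignment, for $u^0\in\mathbb R^{m\times k}$).

**Step 1.** For $j=0,\dots,R-1$, compute

$$\xi_i^j=\frac{\sum_sw(u_{is}^j)[u_{is}^j]}{\sum_sw(u_{is}^j)},\qquad u_{is}^{j+1}=\frac{u_{is}^j-\Theta_i(\xi^j)}\sigma.$$

**Step 2.** Return $c_{is}=\bigl(\min\{1,u_{is}^R,-u_{i1}^R,\dots,-u_{i,s-1}^R\}\bigr)_+$.

**Lemma 4.2** *Algorithm 3 has the following properties:*

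1. *each row of $c$ has at most one nonzero entry, and $c_{is}>0$ implies $u_{is}^0>-2$;*
2. *if every row of $u^0$ has an entry at least $3$ and no $\xi^j$ is an $\alpha$-fixed point, then some $c_{is}$ equals $1$;*
3. *each $c_{is}$ is a $k^{O(1)}$-Lipschitz function of $u^0$.*

*Proof* (1) Only the first positive entry of a row of $u^R$ can give $c_{is}>0$. Moreover,

$$\sigma^Ru_{is}^R=u_{is}^0-\sum_{j<R}\sigma^j\Theta_i(\xi^j),\tag{8}$$

and the sum has absolute value less than $2$.

(2) Let $|\vartheta|\le1$ and $u'=(u-\vartheta)/\sigma$. Then $w(u')\le w(u)$, and $w(u')\le w(u)/2$ whenever $|u-\vartheta|\ge4\sigma$. For $|u|\le2$ this follows from $w(u)=1$. For $|u|>2$ it follows from $|u'|\ge2|u|$.

Let $W_i^j=\sum_sw(u_{is}^j)$. Let $\pi_i^j$ be the fraction of this weight carried by the entries with $|u_{is}^j-\Theta_i(\xi^j)|\ge4\sigma$. Then

$$W_i^{j+1}\le(1-\pi_i^j/2)W_i^j,\qquad|\xi_i^j-\Theta_i(\xi^j)|\le4\sigma+2\pi_i^j.$$

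Since $\|\xi^j-\Theta(\xi^j)\|_1>8\sigma m$, we have $\sum_i\pi_i^j\ge2\sigma m$. Consequently,

$$\prod_iW_i^R\le k^me^{-\sigma mR}\le2^{-m}.$$

Some row therefore has $W_i^R\le1/2$, so all its entries satisfy $|u_{is}^R|\ge4$. By (8), this row has a positive entry. The first one gives $c_{is}=1$.

(3) The function $[\,\cdot\,]$ is $1$-Lipschitz and $\ln w$ is $\frac12$-Lipschitz. Differentiating along a segment shows that $\xi_i^j$ is $2$-Lipschitz in the maximum norm of row $i$. In the norm $(\sum_i\max_su_{is}^2)^{1/2}$, each round is thus $(1+2\Lambda)/\sigma$-Lipschitz. There are $O(\log k)$ rounds, and each function in Step 2 is $1$-Lipschitz. ∎

Let $n\ge kd$, let $C$ be the closed ball of radius $1/2$ about the origin of $\mathbb R^n$, and put $\delta=1/(12kd)$. Consider the flat

$$H=\Bigl\{(x_1,\dots,x_k,0):x_s\in\mathbb R^d,\ \sum_s\langle\mathbf 1,x_s\rangle=1\Bigr\},$$

and let $\Pi$ be the orthogonal projection onto its direction space. For $y\in C$, write $P_Hy=(x_1,\dots,x_k,0)$ and $z=\sum_sx_s$. Run Algorithm 3 with

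$$u_{is}^0=\frac{6k}\eta\langle\varphi_i(z),x_s\rangle-3,$$

and set

$$V_0(y)=\chi(z)\Bigl(\sum_ic_{i1}\varphi_i(z),\dots,\sum_ic_{ik}\varphi_i(z),0\Bigr),\qquad\gamma(y)=\chi(z)\sum_{i,s}c_{is}.$$

Let $V(y)$ be the projection of $\Pi V_0(y)$ onto the ball of radius $\delta$ about the origin.

Computing $V(y)$ takes at most $R+m$ evaluations of $\Theta$, at the points $\xi^j$ and at the centers tested for $\chi$. Call $y$ *revealing* if one of these points is an $\alpha$-fixed point.

Fix an accepted label $v$. Let $a_s\in H$ have $z_v$ in block $s$ and zeros elsewhere, and let $\Delta=\operatorname{conv}\{a_1,\dots,a_k\}$. This is a simplex contained in $C$. The operator $V$ does not depend on the choice of $v$.

**Theorem 4.3** *The maps $V$ and $\gamma$ are $(kd)^{O(1)}$-Lipschitz, and $V=0$ on $\Delta$. For each $y\in C$, all but at most one index $s$ satisfy*

$$\langle V(y),y-a_s\rangle\ge\delta\|V(y)\|\ge\|V(y)\|^2.\tag{9}$$

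*If $y$ is not revealing, then $\gamma(y)\ge1$, $\|V(y)\|=\delta$, and*

$$\|y-P_C(y-\kappa V(y))\|\ge\kappa\delta/9\quad\forall\kappa\in(0,1].\tag{10}$$

*Proof* We have $\|P_Hy\|\le2$. By Lemmas 4.1 and 4.2, all factors defining $u^0$, $V_0$ and $\gamma$ have bounds and Lipschitz constants polynomial in $kd$. This proves the Lipschitz assertion. On $\Delta$ we have $z=z_v$, so $\chi=0$ and $V=0$.

By Lemma 4.2(1), $c_{is}>0$ implies $\langle\varphi_i(z),x_s\rangle\ge\eta/(6k)$. Thus $\langle V_0(y),P_Hy\rangle\ge\gamma(y)\eta/(6k)$. If $\chi(z)>0$, at most one $i$ has $\langle\varphi_i(z),z_v\rangle>0$, and for this $i$ at most one $s$ has $c_{is}>0$. Hence, whatever the value of $\chi(z)$, all but at most one $s$ satisfy $\langle V_0(y),a_s\rangle\le0$. For these indices,

$$\langle\Pi V_0(y),y-a_s\rangle=\langle V_0(y),P_Hy-a_s\rangle\ge\frac{\gamma(y)\eta}{6k}.\tag{11}$$

Also $\|\Pi V_0(y)\|\le2h\sqrt d\,\gamma(y)\le2h^2q\,\gamma(y)$, and $2h^2q\delta=h/(6kq)\le\eta/(6k)$. Since $V(y)$ is a nonnegative multiple of $\Pi V_0(y)$ of norm at most $\delta$, (9) follows.

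Suppose that $y$ is not revealing. Then $\chi(z)=1$. By Lemma 4.1(1), each row of $u^0$ has an entry at least $3$, so Lemma 4.2(2) gives $\gamma(y)\ge1$. As $k\ge2$, some $s$ satisfies (11). Hence $\|\Pi V_0(y)\|\ge\eta/(6k)\ge\delta$ and $\|V(y)\|=\delta$.

Let $y'=P_C(y-\kappa V(y))$ and $r=y-\kappa V(y)-y'$. If $r\ne0$, then $\|y'\|=1/2$ and $r$ is a positive multiple of $y'$. Since $\|a_s\|\le1/4$ and $\|y-y'\|\le\delta\le1/8$, we have $\langle r,y-a_s\rangle\ge\|r\|/8$ in all cases. For an index satisfying (9),

$$\|y-y'\|\ge\langle\kappa V(y)+r,y-a_s\rangle\ge\|r\|/8.$$

Therefore $\kappa\delta\le\|y-y'\|+\|r\|\le9\|y-y'\|$. ∎

## 5. Application to equilibrium and fixed point constraints

**Theorem 5.1** *There are absolute constants $c,\theta_0,K_0>0$ with the following property. Let $0<\beta\le1/2$ and $\theta\ge\theta_0$. Any randomized algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ under (A1)–(A3), with $\mu=0$ and $L=\varepsilon^{-K_0}$, needs at least*

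$$\frac{\exp(c\,\theta^{1/7})}{\ln(1/\beta)}-1$$

*evaluations in the worst case. This holds even if $C$ is a ball, $F=0$, $S$ is a simplex with $\lceil1/\beta\rceil$ vertices, and each $K(y)$ contains all but at most one vertex. The same bound holds with $T=I$ in place of $F=0$, for finding an $\varepsilon^{K_0}$-solution.*

*Proof* Let $k=\lceil1/\beta\rceil$. Since $d=O(m^7)$, for large $\theta_0$ we can choose $m$ of order $\theta^{1/7}$ with $200kd\le\min\{n,1/\varepsilon\}$. Given $\Theta$, define

$$\widetilde V(y)=V(y)+\delta(1-\gamma(y))_+(y-P_\Delta y).$$

This operator is $L_0$-Lipschitz for a bound $L_0=(kd)^{O(1)}\ge1$ that does not depend on $\Theta$. For every index satisfying (9),

$$\langle\widetilde V(y),y-a_s\rangle\ge\|V(y)\|^2+\delta(1-\gamma(y))_+\operatorname{dist}(y,\Delta)^2\ge\tfrac12\|\widetilde V(y)\|^2.\tag{12}$$

The middle expression is positive outside $\Delta$, because $\gamma(y)\ge1$ implies $V(y)\ne0$ by (11). On $\Delta$ we have $\widetilde V=0$. So the variational inequality for $\widetilde V$ on $C$ has solution set exactly $\Delta$.

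Take $F=0$ and $T(y)=P_C(y-\widetilde V(y))$. Then $S=\Delta$, and (12) gives $\|T(y)-a_s\|\le\|y-a_s\|$ for all but at most one $s$. Thus (A3) holds for the uniform measure on the vertices. Also $1+L_0\le\varepsilon^{-K_0}$ for large $K_0$.

At a point that is not revealing, $\widetilde V=V$, and (10) gives $e(y)\ge1/(108kd)>\varepsilon$. Hence every $\varepsilon$-solution is revealing.

Suppose that an algorithm uses at most $Q$ evaluations. Simulate it by computing $V$ at its queries and its output, stopping at the first revealing point. All answers given before that point are correct. With probability at least $2/3$, the simulation finds an $\alpha$-fixed point using at most $(Q+1)(R+m)$ evaluations of $\Theta$. Lemma 2.3 and $R+m=O(m\ln(1/\beta))$ give the bound.

For the last assertion, take $T=I$ and $F=\widetilde V/(2L_0)$. Again $S=\Delta$, and (A3) follows from (12). By (10), a point that is not revealing has $e(y)\ge\delta/(18L_0)$. This exceeds $\varepsilon^{K_0}$ for large $K_0$, and the same simulation applies. ∎

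**Remark 5.1** In these instances $S$ is convex, so problem (1) with $G=I$ has a unique solution $x^*$. The residual $e$ is $(L+4)$-Lipschitz and vanishes at $x^*$. Hence the bound also applies to finding a point of $C$ within $\varepsilon/(L+4)$ of $x^*$. If (2) held at each $y$ for the one remaining vertex, it would hold on all of $S$.

**Remark 5.2** If $\theta\ge1$, then $\ln(1/\beta)\le\ln(1/\varepsilon)$. Theorems 3.2 and 5.1 therefore give the characterization stated in the introduction. For $\beta\le1/8$ and $L=\varepsilon^{-K_1}$ with fixed $K_1\ge K_0$, the worst-case number of evaluations is quasi-polynomial in $1/\varepsilon$ if and only if $\theta$ is polylogarithmic in $1/\varepsilon$.

**Theorem 5.2** *Fix $\tau\in(0,1)$. Finding a $1/(200n)$-solution under (A1)–(A3) is PPAD-hard, even if $C$ is a ball, $F=0$, $\mu=0$, $L$ is polynomial in $n$, and $\beta\le n^{\tau-1}$. The same holds with $T=I$ in place of $F=0$, at some inverse-polynomial accuracy.*

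*Proof* Given $\Theta$, take $k=d^{\lceil1/\tau\rceil}$ and $n=kd$. Then $n$ is polynomial in $m$, and $\beta=1/k\le n^{\tau-1}$. Put $F=0$ and $T(y)=P_C(y-V(y))$. By Theorem 4.3, the $a_s$ are fixed points of $T$, and $\|T(y)-a_s\|\le\|y-a_s\|$ for all but at most one $s$. Thus every constructed instance satisfies (A1)–(A3). The reduction does not need to know the $a_s$.

For rational $y$, the quantities $P_Hy$, $\varphi_i$ and $\chi$ can be computed exactly in polynomial time. Algorithm 3 consists of $O(\log k)$ maps with bounded Lipschitz constants. Hence $T(y)$ and the $\xi^j$ can be computed to any required precision in polynomial time.

By (10), every $1/(200n)$-solution is revealing. Approximate its at most $R+m$ associated points and their residuals, and select a point with the smallest computed residual. With sufficient precision, this is a $2\alpha$-fixed point of $\Theta$, so Lemma 2.3 applies.

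For $T=I$, use $F=V/(2L_0)$, where $L_0\ge1$ is a polynomial Lipschitz bound for $V$, and accuracy $1/(400nL_0)$. ∎

## 6. Conclusion

For Lipschitz variational inequality and fixed point constraints, with a sufficiently large polynomial bound on the Lipschitz constant of the mapping, we have located the fraction of solutions that a cut can afford to lose. Up to polylogarithmic factors in $1/\varepsilon$, it is $\max\{1/n,\varepsilon\}$. Above this threshold, and for $\beta\le1/8$, the logarithm of the number of evaluations lies between two fixed powers of $\theta$, up to logarithmic terms. The exact power remains open. So do a comparable bound on the arithmetic cost of Algorithm 1 and its extension to general bifunctions.

## References

Anagnostides, I., Farina, G., Sandholm, T., & Zhang, B. H. (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

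Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Proceedings of COLT*.

Bernasconi, M., & Castiglioni, M. (2026). The complexity of min-max optimization with product constraints. arXiv:2602.04665.

Bukh, B., Matoušek, J., & Nivasch, G. (2010). Stabbing simplices by points and flats. *Discrete & Computational Geometry, 43*, 321–338.

Cormode, G., & Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms, 55*, 58–75.

Diakonikolas, J., Daskalakis, C., & Jordan, M. I. (2021). Efficient methods for structured nonconvex-nonconcave min-max optimization. *Proceedings of AISTATS*.

Dinh, B. V. (2015). An algorithm for variational inequalities with equilibrium and fixed point constraints. *Cogent Mathematics, 2*, 1088176.

Dinh, B. V., & Kim, D. S. (2016). Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. *Journal of Computational and Applied Mathematics, 302*, 106–117.

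Fearnley, J., Goldberg, P. W., Hollender, A., & Savani, R. (2023). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM, 70*(1).

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences, 65*, 612–625.

Ganor, A., Karthik C. S., & Pálvölgyi, D. (2019). On communication complexity of fixed point computation. arXiv:1909.10958.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics, 1317*, 84–106.

Hirsch, M. D., Papadimitriou, C. H., & Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity, 5*, 379–416.

Kautz, W. H., & Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory, 10*, 363–377.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

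Magazinov, A., & Pór, A. (2018). An improvement on the Rado bound for the centerline depth. *Discrete & Computational Geometry, 59*, 477–505.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *Proceedings of FOCS*. arXiv:1606.04550.

Rudelson, M., & Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics, 61*, 1025–1045.

Soleymani, A., Farina, G., & Jaillet, P. (2026). Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.

Solodov, M. V., & Svaiter, B. F. (1999). A new projection method for variational inequality problems. *SIAM Journal on Control and Optimization, 37*, 765–776.

Solodov, M. V., & Tseng, P. (1996). Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization, 34*, 1814–1830.

Ye, M., & He, Y. (2015). A double projection method for solving variational inequalities without monotonicity. *Computational Optimization and Applications, 60*, 141–150.
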